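\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{challenge}{Challenge}
\newtheorem{assumption}{Assumption}
\newtheorem{inftheorem}{Informal Theorem}

\renewcommand{\Pr}{\mathop{\bf Pr\/}\nolimits}
\newcommand{\E}{\mathop{\bf E\/}\nolimits}
\newcommand{\Var}{\mathop{\bf Var\/}\nolimits}
\newcommand{\poly}{\textnormal{poly}}
\newcommand{\reals}{\mathbb R}
\newcommand{\ints}{\mathbb Z}
\newcommand{\nats}{\mathbb N}
\newcommand{\eps}{\epsilon}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\ET}{\mathcal E_{\bm T}}
\newcommand{\tv}{d_{TV}}
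\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Covering and Learning Sums of Exponential Family\\ Random Variables without Polyhedral Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sums $X=X_1+\cdots+X_n$ of independent integer random variables from a unimodal $k$-parameter exponential family with infinite support. Kalavasis, Stavropoulos and Zampetakis (NeurIPS 2022) proved that such sums have small, weakly proper covers in total variation distance, and used these covers for learning. Their argument first bounds the parameter space by means of a theorem on polyhedral cones. We give a short, self-contained proof that needs neither to bound nor to discretize the parameter space. Sums of small variance are classified by their rounded probabilities, and sums of large variance by their rounded mean and variance. The proof uses fewer assumptions and gives a cover of size $2^{\wt O(1/\eps^2)}+O(n^2)$, with no dependence on $k$. The same Fourier estimates give the learning theorem, with $O((\sqrt{\log(2/\eps)}+\log(1/\delta))/\eps^2)$ samples.
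\end{abstract}

\section{Introduction}

This paper is about approximating all sums of $n$ independent integer random variables (SIIRVs) from a given family by a short list of sums of the same kind. A list of distributions is an \emph{$\eps$-cover} of a class if each member of the class is within total variation distance $\eps$ of an entry. The cover is \emph{proper} if the entries come from the class itself. It is \emph{weakly proper} if they are sums that may have a constant factor more terms, drawn from a possibly enlarged family.

Daskalakis and Papadimitriou \cite{DP15} covered sums of Bernoulli variables by separating a \emph{sparse} form, with few nontrivial terms, from a \emph{dense} form, with identically distributed terms. Diakonikolas, Kane and Stewart \cite{DKS16} used the Fourier transform to cover and learn sums whose terms have bounded support. Kalavasis, Stavropoulos and Zampetakis \cite{KSZ22} extended the sparse/dense dichotomy to terms of infinite support from an exponential family, and called such sums SIIERVs. This structure theorem \cite[Theorem 3.1]{KSZ22} is their main result, and we know of no proof other than theirs.

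That proof begins by covering the individual terms. Since the parameter space can be unbounded, it introduces a new distance between distributions, proves a projection theorem for polyhedral cones, and analyzes the cones of parameters with a given set of modes. Tail and partition function estimates then give a bounded parameter set, which is discretized with a covariance bound and Pinsker's inequality. The dense case also invokes a discretized central limit theorem obtained by Stein's method. This suggests the following question.

\begin{challenge}[Covers without Geometry]\label{ch}
Can the structure theorem for SIIERVs be proved without studying the geometry of the parameter space?
\end{challenge}

\subsection{Our Contribution}

We answer Challenge \ref{ch} positively. The assumptions of \cite{KSZ22} on closedness, polyhedrality and covariance are not needed, and the parameter space does not have to be enlarged. In the next two statements, the bounds on the modes and moments of the terms are regarded as constants.

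\begin{inftheorem}[Covering Theorem \ref{thm:cover}]
SIIERVs of order $n$ have an $\eps$-cover of size $2^{\wt O(1/\eps^2)}+O(n^2)$, whose entries are sums of $O(n)$ terms from the same family.
\end{inftheorem}

\begin{inftheorem}[Learning Theorem \ref{thm:learn}]
From $\wt O(1/\eps^2)$ samples of an SIIERV of order $n$, one can find an $\eps$-close sum of $O(n)$ terms from the same family.
\end{inftheorem}

\paragraph{Technical Contributions.}
The main point is that \emph{the individual terms need not be covered}. We attach a label to each whole sum, so that sums with the same label are close, and keep one sum per label. If the variance is $O(1/\eps^2)$, the sum essentially lives on a fixed set of $O(1/\eps^2)$ integers, and its rounded probabilities already form a short enough label. If the variance is larger, the rounded mean and variance suffice. We prove the latter fact by comparing two characteristic functions directly, with no Gaussian in between.

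Several ingredients come from earlier work. Rounding probabilities is standard, and appears in the non-proper cover of \cite[Theorem 2.2]{KSZ22}. Our observation is that it also gives the proper statement within the required size. Finding i.i.d.\ terms by the intermediate value theorem is an idea of \cite{KSZ22}. We apply it to the reciprocal of the ratio used there, which removes the case analysis. Lemma \ref{lem:inv} is a classical Carlson-type inequality, used for lattice distributions by Presman (see \cite[Chapter 5]{Cek16}). Studying characteristic functions through a differential equation is Tikhomirov's method \cite{Tik80}, and bounds like Lemma \ref{lem:compare} are also known through Stein's method \cite{BC02,CGS11}. Our learner adapts the smoothed empirical Fourier transform of \cite{DKS16} to heavy tails, with concentration and minimum distance arguments as in \cite{DL01}.

\paragraph{Roadmap.}
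Section \ref{sec:warm} gives the rounding argument, and Section \ref{sec:main} completes the proof of the structure theorem. Appendix \ref{app:learn} proves the learning theorem. Appendix \ref{app:single}, on which neither theorem depends, gives a short construction of a cover for the individual terms as well.

\section{Warm-Up: Proper Covers by Rounding}\label{sec:warm}

A class concentrated on a small set has a small proper cover, however it is parametrized.

\begin{lemma}[Rounding]\label{lem:round}
Let $J\subseteq\ints$ be finite and $\eps\in(0,1)$. If every distribution in a class $\calD$ gives $J$ mass at least $1-\eps/2$, then $\calD$ has a proper $\eps$-cover of size at most $(1+|J|/\eps)^{|J|}$.
\end{lemma}

\begin{proof}
Label $p\in\calD$ by the vector $(\lfloor p(x)|J|/\eps\rfloor)_{x\in J}$, and keep one member of $\calD$ for each label that occurs. If $p$ and $q$ share a label, then $J$ and its complement each contribute at most $\eps$ to $\|p-q\|_1=2\tv(p,q)$.
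\end{proof}

\section{Structure and Learning of SIIERVs}\label{sec:main}

\subsection{Preliminaries and Notation}

\noindent\textbf{Terms and Sums.}
Fix $\bm T:\ints\to\reals^k$ and $\calA\subseteq\reals^k$. For $\bm a\in\calA$, the distribution $\ET(\bm a)$ gives $x\in\ints$ mass proportional to $\exp(-\bm a\cdot\bm T(x))$; these weights are assumed summable. A \emph{term} is a random variable $W\sim\ET(\bm a)$ with $\bm a\in\calA$, and we write $\E_{\bm a}$ and $\Var_{\bm a}$ to show the parameter. An \emph{SIIERV of order $n$} is a sum of at least one and at most $n$ independent terms. For a random variable $S$, put $\psi_S(t)=\E[e^{it(S-\E[S])}]$. Throughout, $t\in[-\pi,\pi]$.

\smallskip
\noindent\textbf{Constants.}
With $L,B,\gamma$ as below, let $K=\max\{2,B,1/\gamma\}$ and assume without loss of generality that $L\ge1$. We write $u\lesssim v$, or $v\gtrsim u$, if $u\le K^Cv$ for an absolute constant $C$. This notation hides no dependence on $L,k,n$ or $\eps$.

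\subsection{Main Results}

\begin{assumption}\label{asm}
There are $L,B,\gamma>0$ such that the following hold.
\begin{enumerate}
\item (Modes) Each term is unimodal, with its modes in $[-L,L]$.
\item (Moments) Each term $W$ has $\Var(W)\ge\gamma$ and $\E[(W-\E[W])^4]\le B$.
\item (Connectivity) The set $\calA$ is connected.
\end{enumerate}
\end{assumption}

This assumption is in force from now on. It implies $\gamma\le\Var(W)\le\sqrt B\le K$ for each term.

\begin{theorem}[Structure of SIIERVs]\label{thm:cover}
For every $n\in\nats$ and $\eps\in(0,1)$, the SIIERVs of order $n$ have an $\eps$-cover $\calC_{\rm s}\cup\calC_{\rm d}$ such that:
\begin{enumerate}
\item[(i)] (Sparse form) $\calC_{\rm s}$ consists of at most $2^{\wt O(1/\eps^2)\cdot\poly(B,L,1/\gamma)}$ SIIERVs, each of order $\min\{n,\ \poly(B,L,1/\gamma)/\eps^2\}$.
\item[(ii)] (Dense form) $\calC_{\rm d}$ consists of at most $n^2\cdot\poly(B,1/\gamma)$ sums of i.i.d.\ terms, each of order $(\sqrt B/\gamma)n$.
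\end{enumerate}
\end{theorem}

For learning, we follow \cite{KSZ22} in ignoring bit complexity, allowing samples from $\ET(\bm a)$ for any chosen $\bm a\in\calA$, and charging a separate time $T_{\rm c}$ for listing the cover.

\begin{theorem}[Learning SIIERVs]\label{thm:learn}
Let $\eps,\delta\in(0,1)$. Let $\calC$ be any $(\eps/7)$-cover of the SIIERVs of order $n$ by SIIERVs of order $(\sqrt B/\gamma)n$, such as that of Theorem \ref{thm:cover}. There is an algorithm that, given $n,\eps,\delta,L,B,\gamma$, draws
\[
m=O\!\left(\frac{\log(1/\delta)}{\eps^2}\right)+\poly(B,1/\gamma)\cdot\frac{\sqrt{\log(2/\eps)}}{\eps^2}
\]
samples from an unknown SIIERV $X$ of order $n$ and runs in time $\poly(m,n,L,|\calC|)+T_{\rm c}$. With probability at least $1-\delta$, it outputs $\wt X\in\calC$ with $\tv(X,\wt X)\le\eps$.
\end{theorem}

\paragraph{Comparison with \cite{KSZ22}.}
Assumption 2 of \cite{KSZ22} implies Assumption \ref{asm}. It also fixes two further constants $\varrho,\Lambda$ for the family, and candidates there may take parameters in a superset $\calA_\varrho$ of $\calA$. Theorem 3.1 of that paper asserts that, for some constant $\theta>0$ of the family,
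\[
\Big(\frac{\varrho\sqrt\Lambda}{\theta}\Big)^{k\cdot\wt O(1/\eps^2)\cdot\poly(B,L,1/\gamma)}
\qquad\text{and}\qquad
\Big(n^2\cdot\poly(B,1/\gamma)\cdot O\Big(\frac{\varrho\sqrt\Lambda}{\theta\eps}\Big)\Big)^k
\]
sparse and dense candidates suffice. Its Theorem 3.2 has the sample bound
\[
O(\log(1/\delta)/\eps^2)+k\cdot\wt O(1/\eps^2)\cdot\poly(B,1/\gamma)\cdot\log(\varrho\Lambda/\theta).
\]
Both theorems, including the running time, follow from ours for any $\theta\le\min\{\varrho\sqrt\Lambda,\varrho\Lambda\}/e$.

\subsection{Comparing Sums with Similar Mean and Variance}

We show that an SIIERV of large variance is nearly determined by its first two moments. The first lemma rules out periodicity: each term has two adjacent atoms of substantial mass.

\begin{lemma}[Adjacent Atoms]\label{lem:term}
Let $W$ be a term with mass function $p$ and mode $M$. Then $\E[(W-M)^4]\lesssim1$ and $|\E[W]|\lesssim L$, and some $M'\in\{M-1,M+1\}$ has $p(M)\ge p(M')\gtrsim1$.
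\end{lemma}

\begin{proof}
By Chebyshev's inequality, the integers within $2\sqrt K$ of $\E[W]$ carry mass at least $3/4$, so $p(M)\gtrsim1$. Since $p(M)(M-\E[W])^2\le K$, we get $|M-\E[W]|\lesssim1$. This gives the first two bounds. By unimodality, $\max_{x\ne M}p(x)$ is attained at a neighbor $M'$ of $M$. For $r>0$, splitting at $|W-M|=r$ gives
\[
\gamma\le\E[(W-M)^2]\le 2r^3p(M')+\E[(W-M)^4]/r^2 .
\]
Choose $r\lesssim1$ so that the last summand is at most $\gamma/2$. Then $p(M')\ge\gamma/(4r^3)$.
\end{proof}

\begin{lemma}[Fourier Decay]\label{lem:decay}
There is $\kappa\in(0,1/2]$ with $\kappa\gtrsim1$ such that every SIIERV $S$, of any order and with variance $\sigma^2$, satisfies
\[
|\psi_S(t)|+|\psi_S'(t)+\sigma^2t\,\psi_S(t)|\lesssim e^{-\kappa\sigma^2t^2}.
\]
\end{lemma}

\begin{proof}
Let $W$ be a term of variance $v$, let $W'$ be an independent copy, and put $V=W-\E[W]$. By Lemma \ref{lem:term},
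\[
1-|\psi_W(t)|^2=\E[1-\cos(t(W-W'))]\ge p(M)p(M')(1-\cos t)\gtrsim vt^2 .
\]
Hence $|\psi_W(t)|\le e^{-2\kappa vt^2}$ for some $\kappa\gtrsim1$ common to all terms, and we may take $\kappa\le1/K$. Also, since $\E[|V|^3]\lesssim1\lesssim v$, Taylor's theorem gives
\[
|\psi_W'+vt\psi_W|=\big|\E[iV(e^{itV}-1-itV)]+vt\,\E[e^{itV}-1]\big|\lesssim vt^2 .
\]
Now let $S=\sum_jW_j$, where $W_j$ has variance $v_j$. Then $\psi_S=\prod_j\psi_{W_j}$, so
\[
\psi_S'+\sigma^2t\psi_S=\sum_j(\psi_{W_j}'+v_jt\psi_{W_j})\prod_{l\ne j}\psi_{W_l}.
\]
As $\kappa v_j\le1$, each product on the right has modulus at most $e^{2\pi^2}e^{-2\kappa\sigma^2t^2}$. The quantity in the statement is therefore $\lesssim(1+\sigma^2t^2)e^{-2\kappa\sigma^2t^2}\le\kappa^{-1}e^{-\kappa\sigma^2t^2}$.
\end{proof}

To return to total variation distance, we use for $h\ge1$ the norm defined by
\[
\|F\|_{(h)}^2=\int_{-\pi}^{\pi}\big(h|F(t)|^2+h^{-1}|F'(t)|^2\big)\,dt .
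\]

\begin{lemma}[Inversion Inequality]\label{lem:inv}
Let $\wh f(t)=\sum_{x\in\ints}f(x)e^{itx}$ be the Fourier series of a Lipschitz $2\pi$-periodic function. Then $\|f\|_1\le\|e^{-it\mu}\wh f\|_{(h)}$ for all $\mu\in\reals$ and $h\ge1$.
\end{lemma}

\begin{proof}
Let $\omega(x)=h+(x-\mu)^2/h$. Comparison with an integral gives $\sum_x1/\omega(x)\le1/h+\pi\le2\pi$. By Cauchy--Schwarz and Parseval, $\|f\|_1^2\le2\pi\sum_x\omega(x)|f(x)|^2=\|e^{-it\mu}\wh f\|_{(h)}^2$.
\end{proof}

\begin{lemma}[Two Moments Suffice]\label{lem:compare}
Let $X,Y$ be SIIERVs with $\sigma^2=\min\{\Var(X),\Var(Y)\}\ge1$. If $|\E[X]-\E[Y]|+|\Var(X)-\Var(Y)|\le\Delta$ for some $\Delta\ge1$, then $\tv(X,Y)\lesssim\Delta/\sigma$.
\end{lemma}

\begin{proof}
Say $\Var(X)=\sigma^2\le\sigma_Y^2=\Var(Y)$. Put $d=\E[Y]-\E[X]$ and $F=\psi_X-e^{itd}\psi_Y$. Then
\[
R:=F'+\sigma^2tF=(\psi_X'+\sigma^2t\psi_X)-e^{itd}\Big[(\psi_Y'+\sigma_Y^2t\psi_Y)+\big(id-(\sigma_Y^2-\sigma^2)t\big)\psi_Y\Big],
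\]
so $|R(t)|\lesssim\Delta e^{-\kappa\sigma^2t^2}$ by Lemma \ref{lem:decay}. Since $F(0)=0$, solving the differential equation gives
\[
F(t)=\int_0^te^{-\sigma^2(t^2-u^2)/2}R(u)\,du .
\]
Using $\kappa\le1/2$, and then $F'=R-\sigma^2tF$, we obtain
\[
|F(t)|\lesssim\Delta|t|\,e^{-\kappa\sigma^2t^2},\qquad |F'(t)|\lesssim\Delta(1+\sigma^2t^2)\,e^{-\kappa\sigma^2t^2}.
\]
Apply Lemma \ref{lem:inv} to the difference of the two mass functions, with $\mu=\E[X]$ and $h=\sigma$:
\[
\tv(X,Y)^2\le\|F\|_{(\sigma)}^2\lesssim\frac{\Delta^2}{\sigma}\int_{-\pi}^{\pi}(1+\sigma^2t^2)^2e^{-2\kappa\sigma^2t^2}\,dt\lesssim\frac{\Delta^2}{\sigma^2}.\qedhere
\]
\end{proof}

\subsection{Covering SIIERVs}

The dense form requires identically distributed terms. The next lemma supplies them. It is the only step that uses connectivity or the exponential form of the family.

\begin{lemma}[Matching with I.I.D.\ Terms]\label{lem:iid}
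Let $X$ be an SIIERV of order $n$ with $\Var(X)\ge\sqrt B$. There is a sum $Y$ of i.i.d.\ terms, of order $(\sqrt B/\gamma)n$, with $|\E[X]-\E[Y]|+|\Var(X)-\Var(Y)|\lesssim L$.
\end{lemma}

\begin{proof}
For $j=1,2$, the conditional moment $\E_{\bm a}[W^j\mid |W|\le r]$ is a ratio of finite sums of exponentials, so it is continuous in $\bm a$. As $r\to\infty$ it converges to $\E_{\bm a}[W^j]$ uniformly on $\calA$, because $\E_{\bm a}[W^4]\lesssim L^4$. Hence $\phi(\bm a)=\E_{\bm a}[W]/\Var_{\bm a}(W)$ is continuous, and $\phi(\calA)$ is an interval.

If $X=\sum_jX_j$ with $X_j\sim\ET(\bm a_j)$, then
\[
\frac{\E[X]}{\Var(X)}=\sum_j\frac{\Var(X_j)}{\Var(X)}\,\phi(\bm a_j)
\]
is a convex combination of points of this interval. It therefore equals $\phi(\bm b)$ for some $\bm b\in\calA$. Thus $(\E[X],\Var(X))=u\cdot(\E_{\bm b}[W],\Var_{\bm b}(W))$, where $u=\Var(X)/\Var_{\bm b}(W)\in[1,(\sqrt B/\gamma)n]$. Let $Y$ be the sum of $\lfloor u\rfloor$ independent draws from $\ET(\bm b)$. The total error in the two moments is at most $|\E_{\bm b}[W]|+\Var_{\bm b}(W)\lesssim L$.
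\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Let $\sigma_0=K^{C_0}L/\eps$, where $C_0$ is a large absolute constant. We split the SIIERVs $X$ of order $n$ according to their variance.

\smallskip\noindent\textbf{Sparse Case.}
Suppose $\Var(X)\le\sigma_0^2$. Then $X$ has at most $\sigma_0^2/\gamma$ terms, so $|\E[X]|\lesssim L\sigma_0^2$. By Chebyshev's inequality, $|X-\E[X]|\le\sigma_0\sqrt{2/\eps}$ with probability at least $1-\eps/2$. Hence a single interval $J$ around $0$, with $|J|\lesssim L^3/\eps^2$, has mass at least $1-\eps/2$ for all such $X$. Lemma \ref{lem:round} gives $\calC_{\rm s}$.

\smallskip\noindent\textbf{Dense Case.}
Label each sum $Y$ of i.i.d.\ terms of order $(\sqrt B/\gamma)n$ by the pair
\[
\big(\lfloor\E[Y]/L\rfloor,\ \lfloor\Var(Y)\rfloor\big).
\]
Form $\calC_{\rm d}$ by keeping one such sum for each label that occurs. Both coordinates have absolute value $\lesssim n$, so $|\calC_{\rm d}|\lesssim n^2$.

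Suppose $\Var(X)>\sigma_0^2$. Take the sum given by Lemma \ref{lem:iid}, and let $Y\in\calC_{\rm d}$ have the same label. Then $|\E[X]-\E[Y]|+|\Var(X)-\Var(Y)|\lesssim L$. For large $C_0$, both variances are at least $\sigma_0^2/2\ge1$, so Lemma \ref{lem:compare} gives $\tv(X,Y)\lesssim L/\sigma_0$. The implied constants in this paragraph do not depend on $C_0$. Hence $\tv(X,Y)\le\eps$ once $C_0$ is large enough.
\end{proof}

\appendix

\section{The Proof of Theorem \ref{thm:learn} (Learning SIIERVs)}\label{app:learn}

The learner of \cite{KSZ22} runs a tournament over the sparse cover. The usual bound $O(\log|\calC_{\rm s}|/\eps^2)$ for this step gives $\wt O(1/\eps^4)$ samples rather than the stated $\wt O(1/\eps^2)$, so we do not rely on it. We estimate the mass function directly, by one method for all variances, and then choose a nearby candidate without further samples from $X$.

We use McDiarmid's inequality \cite{McD89}: if a function $\Phi$ of $N$ independent variables changes by at most $c$ when one variable is changed, then $\Pr[\Phi\ge\E[\Phi]+u]\le\exp(-2u^2/(Nc^2))$ for $u>0$. Hoeffding's inequality is the special case of an average.

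\begin{claim}[Estimating the Mass Function]\label{clm:est}
Let $X$ be an SIIERV with mass function $p$. From $m$ samples, with $m$ as in Theorem \ref{thm:learn}, one can obtain $f:\ints\to\reals$ such that $\|f-p\|_1\le\eps$ with probability at least $1-\delta$. Each value of $f$ can be computed in time $O(m)$.
\end{claim}

\begin{proof}
Let $\mu=\E[X]$, $\sigma^2=\Var(X)$, $\psi=\psi_X$ and $h=1+\sigma$. Since $\sigma^2\ge\gamma$, we have $h\lesssim\sigma$.

\smallskip\noindent\textbf{Step 1: Finding the Scale.}
Let $s$ be the median of $O(\log(2/\delta))$ independent copies of $U=1+|X-X'|$, where $X'$ is an independent copy of $X$. Chebyshev's inequality gives $\Pr[U>3h]\le2/9$. By Lemma \ref{lem:decay}, $\|p\|_\infty\le\frac1{2\pi}\int_{-\pi}^{\pi}|\psi|\lesssim1/h$. Also $\Pr[U<u]\le2u\|p\|_\infty$, and this bound equals $1/4$ for some $u\gtrsim h$. So by Hoeffding's inequality, $h\lesssim s\le3h$ with probability at least $1-\delta/2$. Fix such an $s$.

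\smallskip\noindent\textbf{Step 2: Smoothing.}
Let $\lambda=K^{C_1}\sqrt{\log(2/\eps)}\ge3$ for a large absolute constant $C_1$, and let $\tau=\min\{\pi,\lambda/s\}$. Then $1\le h\tau\lesssim\lambda$. Define the trapezoidal (de la Vall\'ee Poussin) cutoff and its kernel by
\[
w(t)=\min\{1,\max\{0,2-|t|/\tau\}\},\qquad g(x)=\frac1{2\pi}\int_{-\pi}^{\pi}w(t)\cos(tx)\,dt .
\]
The integral is elementary. As $w$ is even, its periodic extension is Lipschitz and $\wh g=w$. Lemma \ref{lem:inv} gives $\|g\|_1^2\le\|w\|_{(\pi/\tau)}^2\le4\pi+2/\pi<16$.

Draw fresh samples $Z_1,\dots,Z_N$ and set $f(x)=\frac1N\sum_jg(x-Z_j)$. With $D(t)=\frac1N\sum_je^{it(Z_j-\mu)}-\psi(t)$, we have $e^{-it\mu}(\wh f-\wh p)=wD-(1-w)\psi$. By Lemma \ref{lem:inv},
\[
\|f-p\|_1\le\|wD\|_{(h)}+\|(1-w)\psi\|_{(h)} .
\]

\smallskip\noindent\textbf{Step 3: Bounding the Error.}
Note that $|w'|\le1/\tau\le h$. The function $(1-w)\psi$ vanishes for $|t|\le\tau$, so its norm is zero if $\tau=\pi$. Otherwise $\sigma\tau\gtrsim\lambda$, and Lemma \ref{lem:decay} gives
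\[
\|(1-w)\psi\|_{(h)}^2\lesssim\int_{\sigma\tau}^\infty(1+u)^2e^{-2\kappa u^2}\,du\lesssim e^{-\kappa\sigma^2\tau^2}.
\]
Thus $\|(1-w)\psi\|_{(h)}\le\eps/4$ when $C_1$ is large.

By independence, $\E[|D(t)|^2]\le1/N$ and $\E[|D'(t)|^2]\le\sigma^2/N\le h^2/N$. Since $w$ vanishes for $|t|\ge2\tau$,
\[
\E\big[\|wD\|_{(h)}^2\big]\le4\tau\Big(\frac hN+\frac1h\cdot\frac{4h^2}{N}\Big)\lesssim\frac\lambda N .
\]
So $\E[\|f-p\|_1]\le\eps/2$ when $N\ge K^{C_2}\lambda/\eps^2$, for a large absolute constant $C_2$. Changing one sample changes $\|f-p\|_1$ by at most $2\|g\|_1/N\le8/N$. McDiarmid's inequality gives $\Pr[\|f-p\|_1>\eps]\le e^{-N\eps^2/128}$, which is at most $\delta/2$ when also $N\ge128\log(2/\delta)/\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Let $\eta=\eps/7$, and obtain $f$ from Claim \ref{clm:est} with accuracy $\eta$ and failure probability $\delta/2$. We have $|\E[X]|\lesssim nL$ and $\Var(X)\lesssim n$. Chebyshev's inequality therefore gives a known interval $J$ with $|J|\lesssim nL/\eta$ and $\Pr[X\notin J]\le\eta$. Write $\|\cdot\|_J$ for the $\ell_1$ norm on $J$.

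For each mass function $q\in\calC$, simulate $O((|J|+\log(2|\calC|/\delta))/\eta^2)$ draws by sampling its terms, and let $\wt q$ be their empirical distribution. Apply Hoeffding's inequality and a union bound over $\calC$ and the subsets of $J$. With probability at least $1-\delta/2$, we get $\|\wt q-q\|_J\le\eta$ for all $q$. Output a candidate $q$ that minimizes $\|\wt q-f\|_J$.

Suppose both estimation steps succeed. Some candidate is within $2\eta$ of $p$ in $\ell_1$, so the minimum is at most $4\eta$. The output thus has $\|q-p\|_J\le6\eta$, and
\[
\tv(p,q)=\sum_x\max\{p(x)-q(x),0\}\le\|p-q\|_J+\Pr[X\notin J]\le7\eta=\eps .
\]
Once $\calC$ is listed, all steps take time $\poly(m,n,L,|\calC|)$.
\end{proof}

\section{Covering a Single Term}\label{app:single}

The cover of \cite{KSZ22} is generated by one finite set of parameters (Theorem 3.3 there), which is convenient for listing it. Labels give such a set too, inside $\calA$ itself.

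\begin{proposition}[Single Terms]\label{prop:single}
For every $\eta\in(0,1)$ there is $\calB_\eta\subseteq\calA$, of size at most $(2L+1)(K^{O(1)}/\eta)^k$, such that $\{\ET(\bm b):\bm b\in\calB_\eta\}$ is an $\eta$-cover of the terms.
\end{proposition}

\begin{proof}
Fix an integer $M\in[-L,L]$ and consider the $\bm a\in\calA$ for which $M$ is a mode. Let $r_{\bm a}(x)=\exp(-\bm a\cdot(\bm T(x)-\bm T(M)))$ be the ratio of the masses of $x$ and $M$. By Lemma \ref{lem:term}, there is $B'\lesssim1$ with $r_{\bm a}(x)\le B'/(x-M)^4$ for all $x\ne M$.

Label $\bm a$ by the integers $\lfloor4(x-M)^2r_{\bm a}(x)/\eta\rfloor$ for $x\ne M$. The label is determined by which of the inequalities
\[
r_{\bm a}(x)\ge\frac{j\eta}{4(x-M)^2},\qquad x\ne M,\quad j\in\ints,\quad 1\le j\le\frac{4B'}{\eta(x-M)^2},
\]
hold. There are $H\le16B'/\eta$ of them, and after taking logarithms each is linear in $\bm a$. Any $H$ halfspaces in $\reals^k$ produce at most $\sum_{i\le k}\binom Hi\le(H+1)^k$ membership patterns \cite[Section 6.1]{Mat02}. Keep one parameter for each $M$ and each label that occurs.

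If $\bm a$ and $\bm b$ share $M$ and a label, then $\|r_{\bm a}-r_{\bm b}\|_1\le\frac\eta4\sum_{y\ne0}y^{-2}\le\eta$. Normalizing, and using $\|r_{\bm a}\|_1\ge r_{\bm a}(M)=1$, gives $\tv(\ET(\bm a),\ET(\bm b))\le\|r_{\bm a}-r_{\bm b}\|_1/\|r_{\bm a}\|_1\le\eta$.
\end{proof}

For $\bm a\in\calA$, the point $M$ is a mode exactly when $r_{\bm a}(x)\le1$ for all $|x|\le L$. So finding $\calB_\eta$ only requires finding points of $\calA$ that satisfy explicit finite systems of linear inequalities.

To list a cover of the sums, put $n_0=\sigma_0^2/\gamma$ and $n_1=(\sqrt B/\gamma)n$. Take all sums of at most $\min\{n,n_0\}$ terms with parameters in $\calB_{\eps/n_0}$, and all sums of at most $n_1$ i.i.d.\ terms with parameter in $\calB_{\eps/n_1}$. Total variation distance is subadditive over independent summands, so Lemmas \ref{lem:compare} and \ref{lem:iid} show that this list is a $2\eps$-cover. Its size is at most $2^{k\cdot\wt O(1/\eps^2)\cdot\poly(B,L,1/\gamma)}+L(Kn/\eps)^{O(k)}$, and after rescaling $\eps$ it can also serve as $\calC$ in Theorem \ref{thm:learn}.

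\end{document}
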